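# A Short Proof That Selection Reduces the Bias of Information Packets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halpern & Procaccia (2021) quantify the bias of a collection of information sources by the intercept of its regression line. Their main theorem says, roughly, that the best of $k$ disjoint groups of random sources is less biased than their union by a factor of $\sqrt{k}$. We give a short, self-contained proof of the full theorem, with one lemma and no case analysis. The only fact about regression that we need is that raising all points by the same amount raises the intercept by that amount. The same proof therefore covers multi-dimensional evidence.

## 1. Introduction

Members of a citizens' assembly can read only a small part of what has been written on the issue before them. Someone has to choose that part, and the choice should not tilt the outcome. Halpern & Procaccia (2021) call the chosen material an *information packet*. In their statistical model, a well-chosen packet of fixed size is far less biased than the whole pool of sources, even when the bias of the pool itself tends to zero.

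Their theorem allows an arbitrary distribution of evidence. Regression on a small packet may therefore be badly conditioned or degenerate, and much of their proof goes into handling these possibilities. Neither is visible in the conclusion, which prompts a question:

> *Which property of regression is responsible for the theorem? And is there a single argument that works for every distribution of evidence?*

### 1.1. Overview of the Model and Our Proof

A source is a point $(x,y)$, where $x$ records the evidence it offers for a proposal and $y$ records how strongly it endorses the proposal. Support is a fixed multiple of evidence plus normal noise, and the bias of a set of sources is its ordinary least squares (OLS) intercept. A pool of $km$ sources is cut into $k$ blocks of size $m$, and the least biased block becomes the packet.

Our proof rests on one observation: *the bias of $n$ sources is their average noise plus an independent random variable.* We never need to know the distribution of the second summand. Whatever it is, adding an independent $\mathcal{N}(0,\sigma^2/n)$ variable produces a density that is $O(\sqrt{n})$ everywhere and, for fixed $n$, bounded away from zero near the origin. The first property keeps the bias of the pool from being much smaller than $1/\sqrt{k}$. The second makes it likely that some block has bias of order at most $1/k$.

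### 1.2. Related Work

The only earlier proof we know of is the original one (Halpern & Procaccia, 2021, Theorem 2). It uses three lemmas. Two concern the smallest absolute value among independent normal variables, and the third derives the exact conditional distribution of the intercept from the OLS covariance matrix. The argument then splits into three cases: non-constant evidence, constant evidence with nonzero mean support, and constant evidence with zero mean support. In the first case, a law of large numbers supplies a constant fraction of well-conditioned blocks.

We keep two ingredients of that proof: a union bound over the numerator and the denominator, and the estimation of an interval's probability by the extreme values of a normal density. We do without the covariance calculation, the extraction of well-conditioned blocks, the comparison of normal variables with unequal variances, and the three cases.

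The tools that replace them are classical. Writing a shift-equivariant statistic as the sample mean plus a function of the deviations from that mean is standard in location estimation (Pitman, 1939; Lehmann & Casella, 1998, Chapter 3), as is the independence of these two parts for normal samples. Chulaevsky (2013, Sections 2–3) uses this device to bound the probability that an eigenvalue of a random Schrödinger operator lies in a short interval; part (a) of our lemma is the same argument for an intercept. It is also well known that the behavior of a distribution near its lower endpoint determines the scale of the sample minimum (see, e.g., Al-Naffouri, 2009). Our contribution is to notice that the one decomposition provides both estimates that the theorem requires.

## 2. Terminology

We use the model and notation of Halpern & Procaccia (2021). For points $(x_1,y_1),\ldots,(x_n,y_n)\in\mathbb{R}^2$ with coordinate means $\bar x$ and $\bar y$, the *associated bias* is the OLS intercept

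$$\mathsf{bias}\big((x_i,y_i)_{i\le n}\big)=\bar y-\hat\beta\,\bar x,$$

where the slope $\hat\beta$ minimizes $\sum_i\big((y_i-\bar y)-\beta(x_i-\bar x)\big)^2$ over $\beta$. By convention, $\hat\beta=0$ when all the $x_i$ coincide. Adding $z\in\mathbb{R}$ to every $y_i$ adds $z$ to $\bar y$ and does not change $\hat\beta$. Thus, for all inputs, degenerate or not,

$$\mathsf{bias}\big((x_i,y_i+z)_{i\le n}\big)=z+\mathsf{bias}\big((x_i,y_i)_{i\le n}\big).\tag{1}$$

The sources are random points $P_i=(X_i,\ \beta_1^\star X_i+\varepsilon_i)$, where $X_i\sim\mathcal{D}$, $\varepsilon_i\sim\mathcal{N}(0,\sigma^2)$, and all the $X_i$ and $\varepsilon_i$ are mutually independent. We abbreviate

$$B_n=\mathsf{bias}(P_1,\ldots,P_n).$$

Given $P_1,\ldots,P_{km}$, the selection procedure $F^{min}$ forms the blocks $S_j=\{P_{(j-1)m+1},\ldots,P_{jm}\}$ for $j=1,\ldots,k$ and returns one that minimizes $|\mathsf{bias}(S_j)|$.

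## 3. Theoretical Analysis

We first prove the theorem in its original form, and then record what else the same argument gives.

### 3.1. Upper Bound

**Theorem 1** (Halpern & Procaccia, 2021, Theorem 2). *Let $\mathcal{D}$ be any distribution on $\mathbb{R}$, and let $\beta_1^\star\in\mathbb{R}$, $\sigma>0$ and $m\ge 2$. If $g(k)\in\omega(1/\sqrt{k})$, that is, $\sqrt{k}\,g(k)\to\infty$, then*

$$\lim_{k\to\infty}\Pr\left[\frac{|\mathsf{bias}(F^{min}(P_1,\ldots,P_{km}))|}{|\mathsf{bias}(P_1,\ldots,P_{km})|}\le g(k)\right]=1.$$

A single lemma controls both the denominator and the numerator.

**Lemma 1.** *For every $n\ge1$ there is a constant $c_n>0$, which may depend on $\mathcal{D}$, $\beta_1^\star$ and $\sigma$, such that*

- *(a) $\Pr[\,|B_n|\le t\,]\le t\sqrt{n}/\sigma$ for all $t>0$;*
- *(b) $\Pr[\,|B_n|\le t\,]\ge c_n t$ for all $0<t\le 1$.*

*Proof.* Let $Z=\frac1n\sum_{i=1}^n\varepsilon_i$ be the average noise, and let $h$ be its density, that of $\mathcal{N}(0,\sigma^2/n)$. By Equation (1),

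$$B_n=Z+W,\qquad\text{where } W=\mathsf{bias}\big((X_i,\ \beta_1^\star X_i+\varepsilon_i-Z)_{i\le n}\big).$$

The variable $Z$ is independent of the vector $(\varepsilon_i-Z)_{i\le n}$, because they are jointly normal and $\operatorname{Cov}(Z,\varepsilon_i-Z)=\sigma^2/n-\sigma^2/n=0$ for every $i$. Now $W$ is a function of this vector and of $(X_i)_{i\le n}$, which is independent of all the noise. Hence $Z$ is independent of $W$, and

$$\Pr[\,|B_n|\le t\,]=\mathbb{E}\int_{-t}^{t}h(u-W)\,du.$$

The integrand is at most $h(0)=\sqrt{n}/(\sigma\sqrt{2\pi})\le\sqrt{n}/(2\sigma)$, which gives (a). If $t\le1$, then $|u-W|\le 1+|W|$, so the integrand is at least $h(1+|W|)$. This gives (b) with $c_n=2\,\mathbb{E}[h(1+|W|)]$, which is finite and positive because $h$ is bounded and everywhere positive. □

*Proof of Theorem 1.* The numerator is $M=\min_{j\le k}|\mathsf{bias}(S_j)|$, and the denominator is $|B_{km}|$. Fix $L>0$, and let $k$ be large enough that $k\ge L$ and $g(k)>0$. The biases of the blocks are $k$ independent copies of $B_m$, so Lemma 1(b) gives

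$$\Pr\left[M>\frac{L}{k}\right]=\Pr\left[|B_m|>\frac{L}{k}\right]^k\le\left(1-\frac{c_mL}{k}\right)^k\le e^{-c_mL}.$$

Lemma 1(a) gives

$$\Pr\left[|B_{km}|\le\frac{L}{k\,g(k)}\right]\le\frac{L\sqrt{m}}{\sigma\sqrt{k}\,g(k)}.$$

Outside these two events, $B_{km}\ne0$ and $M/|B_{km}|\le g(k)$. By a union bound,

$$\Pr\left[\frac{M}{|B_{km}|}\le g(k)\right]\ \ge\ 1-e^{-c_mL}-\frac{L\sqrt{m}}{\sigma\sqrt{k}\,g(k)}.\tag{2}$$

The last term vanishes as $k\to\infty$, so the limit inferior of the left-hand side is at least $1-e^{-c_mL}$. Letting $L\to\infty$ completes the proof. □

### 3.2. Multi-Dimensional Evidence

Halpern & Procaccia (2021, Section 5) raise the possibility of vector-valued evidence, and point to the more complicated variance formula as an obstacle. Our proof uses no such formula.

**Corollary 1.** *Theorem 1 remains true if $\mathcal{D}$ is any distribution on $\mathbb{R}^d$, the term $\beta_1^\star X_i$ is replaced by $f^\star(X_i)$ for any measurable $f^\star:\mathbb{R}^d\to\mathbb{R}$, and $\mathsf{bias}$ is any measurable real-valued function of the sample that satisfies Equation (1).*

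*Proof.* Write $f^\star(X_i)$ for $\beta_1^\star X_i$ in the definition of $W$. The rest of Section 3.1 is unchanged. □

In particular, the corollary applies to the $d$-dimensional OLS intercept $\bar y-\langle\hat\beta,\bar x\rangle$, where $\hat\beta$ is the least squares slope vector of minimum norm. This vector depends on the $y_i$ only through the differences $y_i-\bar y$, so Equation (1) holds.

## 4. Discussion

We close with two limitations of the argument.

First, Equation (2) is a bound for finite $k$, but we have shown only that the constant $c_m$ is positive. A numerical guarantee would require estimating it for the model at hand.

Second, we use normality to make the average noise independent of the deviations from it, and to give it a bounded, everywhere positive density. Some assumption on the noise is necessary if $\mathcal{D}$ is to remain arbitrary. For example, suppose that every $X_i$ equals $1$, that $\beta_1^\star=5$, and that the noise is uniform on $[-2,2]$. Then every set of sources has bias in $[3,7]$, and the ratio in Theorem 1 never drops below $3/7$.

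With normal noise, however, our opening question has a simple answer. The property of regression behind the theorem is Equation (1), and any measure of bias that shares this property has the same guarantee.
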